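# Sharp Conditions on the Weight Function in Weighted Minimum Density Power Divergence Estimation of the Tail Index

Claude

*Autonomous unpublished manuscript*

Mancer, Necir and Meraghni (2025) proved that a consistent root of the weighted density power divergence equation, based on the $k$ largest observations, is asymptotically normal for a class of three times differentiable weights. We determine how much smoothness is needed, and what happens without it. Among bounded positive monotone weights that are regular at the two endpoints, the minimizer of the divergence is $\sqrt k$-consistent throughout the second-order model if and only if the weight either has a derivative of locally bounded variation or has a jump. The limit is normal in the first case and a weighted quantile of Gaussian variables in the second. Both limit theorems allow dependent data and $o(\sqrt k)$ arbitrary outliers. Under a von Mises condition, the rate $\sqrt k$ needs no interior smoothness, and one square integrable derivative gives normality. The exponent two cannot be lowered.

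**Keywords:** Asymptotic normality; Bounded variation; Extreme value index; Minimum density power divergence; Robustness.

**AMS 2020 Subject Classification:** 62G32; 62G20; 62G30; 62G35.

## 1. Introduction

Consider nonnegative random variables $X_1,\dots,X_n$ with order statistics $X_{1:n}\le\dots\le X_{n:n}$. In the basic model they are independent and identically distributed (iid), with a distribution function (cdf) $F$ whose tail $\overline F:=1-F$ satisfies
$$\lim_{u\to\infty}\overline F(ux)/\overline F(u)=x^{-1/\gamma_0},\qquad x>0.\tag{1.1}$$
The tail index $\gamma_0>0$ is estimated from the $k=k_n$ largest observations, where always $k\to\infty$ and $k/n\to0$. Hill (1975) averaged the log-excesses $\log(X_{n-i+1:n}/X_{n-k:n})$. Csörgő et al. (1985) and Hüsler et al. (2006) studied weighted versions, which vary more smoothly with $k$.

Such averages can be ruined by one outlier. A common remedy is the minimum density power divergence (MDPD) method of Basu et al. (1998). Kim and Lee (2008) applied it to the tail index of mixing sequences, Dierckx et al. (2013) to an extended Pareto model, Ghosh (2017) to exponential regression, and Guesmia et al. (2025) to censored data.

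The closest work to this one is Mancer, Necir and Meraghni (2025), cited below as MNM. They combined the two approaches by putting a nonincreasing weight $J$ into the divergence. Their main theorem gives the asymptotic normality of a consistent root of the estimating equation, for uncontaminated iid data under a second-order condition. It assumes that $J$ and $\mathcal L(s):=\{J'(s)/J(s)\}\log s$ both have three bounded derivatives.

This leaves open whether the minimizer of the divergence is such a root, whether the theorem survives outliers, and which weights are admissible. We answer these questions. For weights that are regular near $0$ and $1$, the answer to the last one is as follows.

| Weight $J$ inside $(0,1)$ | Second-order condition alone | Von Mises condition |
|---|---|---|
| $J'$ of bounded variation | normal limit | normal limit |
| $J'\in L^2$, not of bounded variation | rate $\sqrt k$ fails for some $F$ | normal limit |
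| continuous, no weak derivative in $L^2$ | rate $\sqrt k$ fails for some $F$ | rate $\sqrt k$, limit can be non-normal |
| at least one jump | weighted quantile of Gaussian variables | the same |

The first row follows the approach of Drees (1998), in which an estimator is treated as a smooth functional of a tail process. To our knowledge, the other three rows are new. They rest on an identity that writes the criterion as a regression loss plus an empirical process, and on a count of that loss over the level sets of $J$. The division into regular, cusp and jump cases recalls the likelihood theory of Ibragimov and Has'minskii (1981). There a singularity improves the rate, whereas here it changes the limit law.

Section 2 records the properties of the divergence that we need, and Section 3 defines the estimator. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. Auxiliary lemmas and propositions are in Appendix A.

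## 2. Minimum density power divergence

Fix $\alpha>0$ and put $\beta:=(1+\alpha)/2$. The divergence of Basu et al. (1998) between densities $f$ and $\ell$ is $\int d(f(x),\ell(x))\,dx$, where
$$d(p,q):=q^{1+\alpha}-(1+1/\alpha)\,pq^\alpha+p^{1+\alpha}/\alpha,\qquad p,q\ge0 .$$
Since $d(p,p)=0$ and $\partial_qd=(1+\alpha)q^{\alpha-1}(q-p)$,
$$d(p,q)=(1+\alpha)\iint v^{\alpha-1}\big(\mathbb I_{\{p<u<v<q\}}+\mathbb I_{\{q<v<u<p\}}\big)\,du\,dv.\tag{2.1}$$
By homogeneity and Taylor's formula,
$$\tilde d(x,y):=d(x^{1/\beta},y^{1/\beta})=\chi\Big(\frac{x}{x+y}\Big)(x-y)^2,\tag{2.2}$$
where $\chi$ is continuous and positive on $[0,1]$ and $\chi(1/2)=1/\beta$. Hence, for each $\epsilon>0$,
$$|\tilde d(x',y')-\tilde d(x,y)|\le\epsilon\,\tilde d(x,y)+C_\epsilon r^2,\qquad r:=|x-x'|+|y-y'|.\tag{2.3}$$
Indeed, if $r$ is at most a small multiple of $|x-y|$, the uniform continuity of $\chi$ gives the bound $\epsilon\tilde d(x,y)$. Otherwise both values of $\tilde d$ are at most $C_\epsilon r^2$.

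## 3. Weighted MDPD estimation of the tail index

Let $s_i:=i/(k+1)$ and $\ell_{\gamma,J}(x):=\gamma^{-1}x^{-1-1/\gamma}J(x^{-1/\gamma})$ for $x\ge1$. The criterion of MNM is
$$D_k(\gamma):=\int_1^\infty\ell_{\gamma,J}^{1+\alpha}(x)\,dx-\Big(1+\frac1\alpha\Big)\frac1k\sum_{i=1}^kJ(s_i)\,\ell_{\gamma,J}^\alpha\Big(\frac{X_{n-i+1:n}}{X_{n-k:n}}\Big).$$
Since $J$ may be discontinuous, we let $\widehat\gamma$ be **any** estimator such that
$$D_k(\widehat\gamma)\le\inf_{\gamma>0}D_k(\gamma)+o_{\mathbf P}(1/k).\tag{3.1}$$

We pass to the uniform scale. Put $S_i:=(X_{n-i+1:n}/X_{n-k:n})^{-1/\gamma_0}$, so that $0<S_1\le\dots\le S_k\le1$. Let $G_k$ be the empirical cdf of the $S_i$, and set
$$\delta:=k^{-1/2},\qquad e_k(s):=\sqrt k\,\{G_k(s)-s\},\qquad\Delta_k:=\sup_{0\le s\le1}|G_k(s)-s|.$$
With $\nu:=\alpha(1+\gamma_0)$ and $\theta:=\gamma_0/\gamma$, define
$$r_\theta(s):=\theta s^{\theta-1},\quad J_\theta(s):=r_\theta(s)J(s^\theta),\quad m_\theta:=s^\nu J_\theta^\alpha,\quad g_\theta:=s^\nu J_\theta^{1+\alpha}.$$
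The substitution $x=s^{-\gamma_0}$ gives
$$M_k(\theta):=\gamma_0^\alpha D_k(\gamma_0/\theta)=\int_0^1g_\theta\,ds-\Big(1+\frac1\alpha\Big)\frac1k\sum_{i=1}^kJ(s_i)m_\theta(S_i).$$
Adding and subtracting $k^{-1}\sum g_\theta(S_i)$, we obtain the identity mentioned in the introduction:
$$M_k(\theta)-M_k(1)=R_k(\theta)-R_k(1)-\delta\int(g_\theta-g_1)\,de_k,\tag{3.2}$$
where
$$R_k(\theta):=\frac1k\sum_{i=1}^kS_i^\nu\,d\big(J(s_i),J_\theta(S_i)\big)\ge0 .$$

We write $\zeta(s):=-s\log s$ and $\widehat h_k:=\sqrt k(1-\gamma_0/\widehat\gamma)$. Thus $\widehat\gamma$ corresponds to $\theta=1-\delta\widehat h_k$, and $\sqrt k(\widehat\gamma-\gamma_0)=\widehat\gamma\,\widehat h_k$. When $J$ is locally absolutely continuous, we also put
$$z(s):=1+\log s+s\mathcal L(s),\qquad\psi:=s^\nu J^\alpha z,\qquad\eta:=\int_0^1s^\nu J^{1+\alpha}z^2\,ds.$$
We have $\eta>0$, because $Jz=-(\zeta J)'$ and $\zeta J$ is not constant.

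## 4. Main results

The following assumption is in force throughout.

- **[B1]** $J$ is positive, bounded and nonincreasing on $(0,1)$, and $\int_0^1J=1$. Its values at $0$ and $1$ are its limits there.

We use three levels of regularity.

- **[B2]** For some $\epsilon_0\in(0,1/2)$, $J$ is locally absolutely continuous on $E:=(0,\epsilon_0)\cup(1-\epsilon_0,1)$, and $\int_Es(1-s)J^{\alpha-1}J'^2\,ds<\infty$.
- **[B3]** The same holds with $E=(0,1)$.
- **[B4]** $J$ is locally absolutely continuous, and $sJ^\alpha(s)\mathcal L(s)$ has a version of bounded variation on $(0,1)$.

Under [B4] the integrand in [B3] is at most $C|J'|$. Hence [B4] implies [B3], which implies [B2]. The assumptions of MNM imply [B1] and [B4].

For the data, let $u_n>0$ be constants and put $\widetilde G_n(s):=k^{-1}\#\{j:X_j\ge u_ns^{-\gamma_0}\}$.

- **[C1]** $\sup_{0\le s\le2}|\widetilde G_n(s)-s|\to0$ in probability.
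- **[C2]** $\sqrt k\{\widetilde G_n(s)-s\}$ converges weakly in $D[0,2]$ to a process $V$ with continuous paths. We put $\xi(s):=V(s)-sV(1)$.

For iid data take $u_n=U(n/k)$, where $U(t):=F^{\leftarrow}(1-1/t)$. Then (1.1) implies [C1]. By the *second-order model* we mean iid data with
$$\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma_0}}{A(t)}\to x^{-1/\gamma_0}\frac{x^{\tau/\gamma_0}-1}{\tau\gamma_0}\quad(t\to\infty),\qquad\sqrt k\,A(U(n/k))\to\lambda\in\mathbb R.\tag{4.1}$$
Here $\tau\le0$, with the usual limiting interpretation at $\tau=0$, and $A\to0$ has constant sign near infinity. By Theorem 5.1.4 of de Haan and Ferreira (2006), [C2] then holds with
$$V=W+\lambda b,\qquad b(s):=s\,\frac{s^{-\tau}-1}{\tau\gamma_0},$$
where $W$ is a standard Wiener process.

Neither [C1] nor [C2] requires independence. See Drees (2000) and Rootzén (2009) for such limits under mixing. Moreover, changing $m$ observations changes $\widetilde G_n$ by at most $m/k$. Therefore **[C1] is unaffected by $o(k)$ outliers, and [C2] by $o(\sqrt k)$ outliers**, even if these are chosen after inspecting the sample.

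**Theorem 4.1.** (consistency) *Under [C1], $\inf D_k$ is finite with probability tending to one, and $\widehat\gamma\overset{\mathbf P}\to\gamma_0$.*

**Theorem 4.2.** (asymptotic normality) *Under [B4] and [C2],*
$$\sqrt k(\widehat\gamma-\gamma_0)=\frac{\gamma_0}\eta\int_0^1e_kJ\,d\psi+o_{\mathbf P}(1)\overset{\mathcal D}\to\frac{\gamma_0}\eta\int_0^1\xi J\,d\psi .$$
*In the second-order model the limit is normal, with mean $\lambda\gamma_0\eta^{-1}\int bJ\,d\psi$ and variance*
$$\frac{\gamma_0^2}{\eta^2}\iint\{\min(s,t)-st\}J(s)J(t)\,d\psi(s)\,d\psi(t).$$
*If $J\in C^1(0,1)$, the same holds for every consistent root of $D_k'=0$.*

This contains Theorem 4.2 of MNM, in which the normalizing factor $1+1/\alpha$ should read $(1+1/\alpha)^{-1}$. If $\sqrt kA(U(n/k))$ is merely bounded, the expansion follows by taking subsequences.

**Theorem 4.3.** (weights with jumps) *Assume [C2], and suppose that $J$ has at least one jump in $(0,1)$. Let $t_j$ be the jump points, $Z_j:=\xi(t_j)/\zeta(t_j)$, and*
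$$\pi_j^+:=t_j^\nu\zeta(t_j)\,d\big(J(t_j+),J(t_j-)\big),\qquad\pi_j^-:=t_j^\nu\zeta(t_j)\,d\big(J(t_j-),J(t_j+)\big).$$
*Then $\sqrt k(\widehat\gamma-\gamma_0)=O_{\mathbf P}(1)$. For every weak limit point $(\xi,\widehat h)$ of $(e_k,\widehat h_k)$, the variable $\widehat h$ almost surely minimizes*
$$h\mapsto\sum_j\big\{\pi_j^+(Z_j-h)_++\pi_j^-(h-Z_j)_+\big\}.\tag{4.2}$$
*If the minimizer is almost surely unique, then $\sqrt k(\widehat\gamma-\gamma_0)\overset{\mathcal D}\to\gamma_0\widehat h$.*

For the remaining weights we use the von Mises form of (4.1), which the Burr and Fréchet laws satisfy.

- **[C3]** The data are iid and $F$ has a density $f$ near infinity. The function $A(x):=\gamma_0-\gamma_0^2xf(x)/\overline F(x)$ tends to zero with ultimately constant sign, $|A|$ is regularly varying with index $\tau/\gamma_0\le0$, and $\sqrt kA(U(n/k))\to\lambda\in\mathbb R$.

Given $K=[\kappa_0,\kappa_1]\subseteq[0,1]$, let $D:=(J(\kappa_1),J(\kappa_0))$ and $T(v):=\sup\{s:J(s)>v\}$ for $v\in D$. Let $N(t)$ be the Lebesgue measure of $\{(u,v)\in D^2:|T(u)-T(v)|\le t\}$. If $D$ is not empty, define for bounded measurable $x$
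$$\Lambda_k(x):=\frac1{N(\delta)}\iint_{D^2}T(v)^\nu v^{\alpha-1}\Big(\operatorname{sgn}(v-u)\,x(T(v))-\sqrt k\,|T(u)-T(v)|\Big)_+du\,dv.$$
Under [B2], we call $K$ *admissible* if $0<\kappa_0<\epsilon_0$ and $1-\epsilon_0<\kappa_1<1$.

**Theorem 4.4.** (general weights) *Assume [B2] and [C3].*

*(i) We have $\sqrt k(\widehat\gamma-\gamma_0)=O_{\mathbf P}(1)$.*

*(ii) If [B3] holds, then $\eta<\infty$, the function $\varphi(s):=J(s)\psi(s)-\int_{1/2}^s\psi J'\,dt$ is in $L^2(0,1)$, and*
$$\sqrt k(\widehat\gamma-\gamma_0)=-\frac{\gamma_0}\eta\int\varphi\,de_k+o_{\mathbf P}(1)\overset{\mathcal D}\to\mathcal N\Big(-\frac{\lambda\gamma_0}\eta\int\varphi b',\ \frac{\gamma_0^2}{\eta^2}\Big\{\int\varphi^2-\Big(\int\varphi\Big)^2\Big\}\Big).$$

*(iii) Suppose that [B3] fails, and let $K$ be admissible. Every subsequence has a further subsequence along which $\Lambda_k$ converges pointwise on $C[0,1]$ to a convex functional $\Lambda$. Along it, every weak limit point $(\xi,\widehat h)$ of $(e_k,\widehat h_k)$ satisfies, almost surely,*
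$$\widehat h\in\operatorname*{argmin}_{h\in\mathbb R}\Lambda(\xi-h\zeta),$$
*and this set is a compact interval.*

The next theorem shows that [C3] cannot be weakened to (4.1).

**Theorem 4.5.** (necessity) *Let $J$ be continuous and satisfy [B2]. Suppose that $J$ is not a primitive of a function of locally bounded variation on $(0,1)$. Let $F_0$ and $k_n$ satisfy [C3] with $\lambda\ne0$. Then there is a cdf $F$ satisfying (4.1), with the same $\gamma_0,\tau,A,k_n$ and $\lambda$, under which $\sqrt k\,|\widehat\gamma-\gamma_0|\overset{\mathbf P}\to\infty$ along a subsequence.*

Theorems 4.2, 4.3 and 4.5 together give the following characterization.

**Corollary 4.1.** *Suppose that the requirements of [B4] hold in neighbourhoods of $0$ and $1$. Then $\widehat\gamma$ is $\sqrt k$-consistent throughout the second-order model if and only if $J$ has a jump or satisfies [B4]. If $J$ is also continuous, then $\sqrt k(\widehat\gamma-\gamma_0)$ is asymptotically normal throughout that model if and only if [B4] holds.*

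## 5. Examples

These illustrations are analytic. No simulation is reported.

- **Polynomial weights.** For $J\propto(1-s^2)^p$ we have $\mathcal L(s)=-2ps\log s/(1-s^2)$, so $\mathcal L'$ is unbounded at $0$. The Epanechnikov, biweight, triweight and quadweight functions therefore do not satisfy the assumptions of MNM as stated. However, $s\mathcal L(s)\in C^1[0,1]$, and Theorem 4.2 applies for every real $p>0$. It also covers continuous piecewise linear weights.

- **Rough derivatives.** Let $J\in C^1[0,1]$ be positive, with $J'$ of unbounded variation on $[1/3,2/3]$. Then $\widehat\gamma$ is asymptotically normal under [C3]. It is not even $\sqrt k$-consistent for some $F$ satisfying (4.1).

- **One jump.** If $J$ has a single jump, at $t$, the limit in Theorem 4.3 is $\gamma_0\xi(t)/\zeta(t)$. It does not depend on $\alpha$, on the size of the jump or on the rest of $J$. In the second-order model its variance is $\gamma_0^2(1-t)/(t\log^2t)$.

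- **Cusps.** Finitely many singularities $-J'(s)\sim c_j|s-t_j|^{(p-3)/2}$, with $1<p<2$, lead to the minimizer of a sum $\sum\pi_j|Z_j-h|^p$. This need not be normal (Proposition 7.1). Such a derivative is locally in $L^r$ for $r<2/(3-p)$. Hence the exponent two in Theorem 4.4(ii) cannot be replaced by any $r<2$.

- **Endpoints.** Without [B2], Theorem 4.4(i) fails even for some $J\in C^\infty(0,1)$ (Proposition 7.2).

## 6. Proofs

Positive constants $c,C$ depend only on $J,\alpha,\gamma_0,K$ and on their subscripts. Let $\|q\|_V$ be the sum of the supremum norm and the total variation of $q$ on $[0,1]$.

Put $\theta_0:=\min\{1/2,\nu/(2+2\alpha)\}$ and $\Theta:=[1-\theta_0,1+\theta_0]$. For $\theta\in\Theta$, both $|s^\theta-s|$ and $|s^{1/\theta}-s|$ are at most $|\theta-1|$. The functions $s^\nu r_\theta^a$ for $0\le a\le1+\alpha$, the function $s^{\nu/2}r_\theta^\beta$, and their products with $\log s$, are continuous on $[0,1]\times\Theta$ and bounded in $\|\cdot\|_V$.

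Let $Q:=J^\beta$, $\Phi(s):=\int_0^sJ$ and $\Phi_k(s):=k^{-1}\sum J(s_i)\mathbb I_{\{S_i\le s\}}$. Since $s_i\in[(i-1)/k,i/k]$, $J$ is monotone and $\Delta_k\ge1/(2k)$,
$$\max_i|S_i-s_i|\le\Delta_k,\qquad\|\Phi_k-\Phi\circ G_k\|_\infty\le J(0)/k,\qquad\|\Phi_k-\Phi\|_\infty\le C\Delta_k.\tag{6.1}$$

### 6.1. Proof of Theorem 4.1

Let $M(\theta):=\int g_\theta-(1+1/\alpha)\int m_\theta J$. Since $m_\theta=\theta^\alpha s^{\alpha\gamma_0}\{s^\theta J(s^\theta)\}^\alpha$, we have $\|m_\theta\|_V\le C\theta^\alpha$. Lemma 7.1 and (6.1) give
$$|M_k(\theta)-M(\theta)|\le C\theta^\alpha\Delta_k,\qquad\theta>0.\tag{6.2}$$

For $\theta\ne1$, the density $J_\theta$ has cdf $\Phi(s^\theta)\ne\Phi(s)$. Hence
$$M(\theta)-M(1)=\int_0^1s^\nu d(J,J_\theta)\,ds>0.\tag{6.3}$$
Also $\int g_\theta=\theta^\alpha\int t^{\alpha+\alpha\gamma_0/\theta}J^{1+\alpha}(t)\,dt$. By dominated convergence, $\theta^{-\alpha}M(\theta)$ is bounded and continuous, with a positive limit at infinity. Finally $M(0+)=0>M(1)$.

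It follows that $M(\theta)-M(1)\ge c_\epsilon(1+\theta^\alpha)$ whenever $|\theta-1|\ge\epsilon$. By Lemma 7.2, $\Delta_k\overset{\mathbf P}\to0$. The theorem now follows from (6.2) and (3.1). ∎

### 6.2. Proof of Theorem 4.2

Put $\psi_\theta(s):=\theta^{-1}s^\nu r_\theta^\alpha(s)(J^\alpha z)(s^\theta)$, with $z(1):=1$. For each $s$, the map $\theta\mapsto m_\theta(s)$ is absolutely continuous with derivative $\alpha\psi_\theta(s)$. By [B4], $\sup_\Theta\|\psi_\theta\|_V<\infty$ and $\psi_\theta\to\psi$ in $L^1$ as $\theta\to1$. So $M_k$ is absolutely continuous on $\Theta$, and for almost every $\theta$,
$$\frac{M_k'(\theta)}{1+\alpha}=\int\psi_\theta(s)\,d\{\Phi(s^\theta)-\Phi(s)\}-\int\psi_\theta\,d(\Phi_k-\Phi).$$
If $J\in C^1(0,1)$, this holds for every $\theta$.

Since $J$ is continuous on $[0,1]$, the quotient $\{\Phi(s^\theta)-\Phi(s)\}/(\theta-1)$ tends uniformly to $-\zeta J$, whose derivative is $Jz$. By Lemma 7.1, the first integral is $(\theta-1)(\eta+o(1))$.

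By (6.1), $\sqrt k(\Phi_k-\Phi)=Je_k+o_{\mathbf P}(1)$ uniformly. Apply Lemma 7.1 to an almost surely convergent version of $e_k$, which exists by Lemma 7.2. With $Y_k:=\int e_kJ\,d\psi$, we get
$$\frac{M_k'(\theta)}{1+\alpha}=(\theta-1)(\eta+o(1))+\delta\,(Y_k+o_{\mathbf P}(1)),\tag{6.4}$$
uniformly over $|\theta-1|\le\epsilon_n$, for any $\epsilon_n\to0$. This proves the assertion on consistent roots.

By Theorem 4.1, we can choose $\epsilon_n$ so that $\epsilon_n/\delta\to\infty$ and $\mathbf P(\delta|\widehat h_k|\le\epsilon_n)\to1$. Integrating (6.4) gives, uniformly over $|h|\le\epsilon_n/\delta$,
$$\frac{k\{M_k(1-\delta h)-M_k(1)\}}{1+\alpha}=h^2\Big(\frac\eta2+o(1)\Big)-h\,(Y_k+o_{\mathbf P}(1)).$$
Comparison with $h=0$ in (3.1) shows that $\widehat h_k=O_{\mathbf P}(1)$. Comparison with $h=Y_k/\eta$ then shows that $\widehat h_k=Y_k/\eta+o_{\mathbf P}(1)$. The limit law follows from Lemma 7.2. ∎

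### 6.3. Proof of Theorem 4.3

The interval between $t_1$ and $t_1^{1/\theta}$ has length at least $c|\theta-1|$. On it, $s$ and $s^\theta$ lie on opposite sides of the jump $t_1$. By (6.3), $M(\theta)-M(1)\ge c|\theta-1|$ for $\theta$ near $1$. Together with (6.2), Theorem 4.1 and $\Delta_k=O_{\mathbf P}(\delta)$, this gives $\widehat h_k=O_{\mathbf P}(1)$.

The functions $g_\theta-g_1$ are bounded in $\|\cdot\|_V$ and tend to zero in $L^1$ as $\theta\to1$. By Lemmas 7.1 and 7.2, the last term of (3.2) is $o_{\mathbf P}(\delta)$, uniformly for $\theta=1-\delta h$ with $h$ bounded.

Take $K=[0,1]$, so that $N(\delta)\to N(0)>0$. Parts (ii) and (iv) of Lemma 7.5 give, uniformly for bounded $h$,
$$\frac{M_k(1-\delta h)-M_k(1)}{(1+\alpha)\,\delta N(\delta)}=\Lambda_k(e_k-h\zeta)-\Lambda_k(e_k)+o_{\mathbf P}(1).\tag{6.5}$$

Up to a null set, $\{T(u)=T(v)\}$ is the union of the squares $(J(t_j+),J(t_j-))^2$. By dominated convergence and (2.1), $\Lambda_k\to\Lambda$ pointwise, where $(1+\alpha)N(0)\Lambda(\xi-h\zeta)$ is the sum (4.2).

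By (3.1) and (6.5), $\Lambda_k(e_k-\widehat h_k\zeta)\le\Lambda_k(e_k-h\zeta)+o_{\mathbf P}(1)$ for each rational $h$. By Lemma 7.5(iv), $\Lambda_k(x_k)\to\Lambda(x)$ whenever $x_k\to x\in C[0,1]$ uniformly. The extended continuous mapping theorem gives $\Lambda(\xi-\widehat h\zeta)\le\Lambda(\xi-h\zeta)$ almost surely for all rational $h$, hence for all $h$. ∎

### 6.4. Proof of Theorem 4.4

Fix an admissible $K$ and put $w(t):=tN(t)+t^2$. By Lemma 7.5(i),
$$Rw(t)\le w(Rt)\le5R^2w(t),\qquad R\ge1.\tag{6.6}$$
We derive all estimates on $M_k$ when the $S_i$ are uniform order statistics. By Lemma 7.3, the resulting statements in probability also hold under [C3].

**(i)** Lemmas 7.4 and 7.5 give $\mathbf ER_k(1)\le Cw(\delta)$. For large $R$, the event $\{\Delta_k\le R\delta,\ R_k(1)\le Rw(\delta)\}$ therefore has probability close to one.

Let $H$ be large compared with $R$, put $a_j:=2^jH\delta$, and take $\theta_1$ from Lemma 7.5(iii). On this event, that lemma and (6.6) give
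$$R_k(\theta)-R_k(1)-1/k\ge c\,w(a_j)\qquad\text{for }a_j\le|\theta-1|\le\min(2a_j,\theta_1).$$
Use (3.2), Lemma 7.6 and Markov's inequality. The probability that the event occurs and that $M_k(\theta)\le M_k(1)+1/k$ for some $\theta$ with $H\delta\le|\theta-1|\le\theta_1$ is at most
$$\sum_{j\ge0}\frac{C\delta}{\sqrt{w(a_j)}}\le\sum_{j\ge0}\frac{C\delta}{a_j}\le\frac CH .$$
With Theorem 4.1, this proves (i).

**(ii)** Write $\|q\|_*^2:=\int_0^1s(1-s)q'^2\,ds$. Assumption [B3] says that $\|Q\|_*<\infty$. Put $\dot q:=\beta(1+\log s)q-\zeta q'$. Since $\zeta^2\le Cs(1-s)$,
$$\|\dot q\|_2\le C(\|q\|_\infty+\|q\|_*).$$
Now $\dot Q=\beta Qz$. Hence $\eta<\infty$, $J^{1+\alpha}z\in L^2$, and
$$\int_0^1|\psi J'|\sqrt{s(1-s)}\,ds\le C\|\dot Q\|_2\|Q\|_*<\infty .$$
Minkowski's integral inequality then shows that $\varphi\in L^2$.

Let $\theta=1-\delta h$ with $|h|\le H$, and define
$$y_i^q(h):=S_i^{\nu/2}\{r_\theta^\beta(S_i)q(S_i^\theta)-q(s_i)\}.$$
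By (2.2), $kR_k(\theta)=\sum\chi_i(h)\,y_i^Q(h)^2$. The factors $\chi_i(h)$ are bounded. They tend to $1/\beta$ in probability, uniformly in $h$ and for $s_i$ in compact subsets of $(0,1)$.

Suppose first that $q'$ is continuous with compact support. Since $S_i-s_i=-\delta e_k(s_i)+o_{\mathbf P}(\delta)$ uniformly,
$$y_i^q(h)=-\delta s_i^{\nu/2}(q'e_k+h\dot q)(s_i)+o_{\mathbf P}(\delta)$$
uniformly in $i$ and $h$. The asymptotic equicontinuity of $e_k$ then yields, uniformly in $h$,
$$\sum_i\chi_i(h)\,y_i^q(h)^2=\frac1\beta\int_0^1s^\nu(q'e_k+h\dot q)^2\,ds+o_{\mathbf P}(1).\tag{6.7}$$

For general $q$, Lemma 7.4 and $\mathbf Ee_k^2(s)=s(1-s)$ give
$$\mathbf E\sup_h\sum_iy_i^q(h)^2+\mathbf E\sup_h\int(q'e_k+h\dot q)^2\le C_H(\|q\|_\infty+\|q\|_*)^2.$$
The function $Q'$ can be approximated by continuous compactly supported functions simultaneously in $L^1$ and in $L^2(s(1-s)ds)$. So $Q$ is a limit, in the norm $\|\cdot\|_\infty+\|\cdot\|_*$, of functions satisfying (6.7). By linearity in $q$ and the triangle inequality, (6.7) holds for $Q$. Thus
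$$k\{R_k(\theta)-R_k(1)\}=(1+\alpha)\Big\{\frac{\eta h^2}2+h\int\psi J'e_k\,ds\Big\}+o_{\mathbf P}(1).$$

Next, $\partial_\theta g_\theta=(1+\alpha)\theta^{-1}s^\nu r_\theta^{1+\alpha}(J^{1+\alpha}z)(s^\theta)$. The maps $q\mapsto r_\theta^{1/2}q(s^\theta)$ are isometries of $L^2$, strongly continuous in $\theta$. Therefore
$$\partial_\theta g_\theta\to(1+\alpha)J\psi\quad\text{in }L^2\text{ as }\theta\to1.\tag{6.8}$$
Integrate in $\theta$ and use $\mathbf E|\int q\,de_k|\le\|q\|_2$. Uniformly in $h$,
$$-\sqrt k\int(g_\theta-g_1)\,de_k=(1+\alpha)h\int J\psi\,de_k+o_{\mathbf P}(1).$$
By Fubini's theorem, $\int J\psi\,de_k+\int\psi J'e_k\,ds=\int\varphi\,de_k$. Hence (3.2) becomes
$$k\{M_k(1-\delta h)-M_k(1)\}=(1+\alpha)\Big\{\frac{\eta h^2}2+h\int\varphi\,de_k\Big\}+o_{\mathbf P}(1).$$
With (i), this gives $\widehat h_k=-\eta^{-1}\int\varphi\,de_k+o_{\mathbf P}(1)$ under [C3].

For $q\in C^1[0,1]$, Lemma 7.2 shows that $\int q\,de_k$ tends in law to $\mathcal N(\lambda\int qb',\int q^2-(\int q)^2)$. This extends to $q=\varphi$ by approximation in $L^2$. The error is controlled by Chebyshev's inequality in the uniform case, and then by Lemma 7.3.

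**(iii)** By Lemma 7.5(i), $N(\delta)/\delta\to\infty$. Thus both $\delta^2$ and $\delta\sqrt{w(\delta)}$ are $o(\delta N(\delta))$. Identity (3.2) and Lemmas 7.4–7.6 now give (6.5).

The $\Lambda_k$ vanish at zero and are equi-Lipschitz on bounded sets, and $C[0,1]$ is separable. A diagonal argument gives convergent subsequences. The last paragraph of Section 6.3 then applies.

Finally, the pairs with $|T(u)-T(v)|\le\delta$ and $\operatorname{sgn}(v-u)=-\operatorname{sgn}h$ have measure $N(\delta)/2$. So
$$\Lambda_k(x-h\zeta)\ge c\big(|h|\min_K\zeta-\|x\|_\infty-1\big).$$
The convex limit is therefore coercive in $h$, and its minimizers form a compact interval. ∎

### 6.5. Proof of Theorem 4.5

We use a gliding hump construction. Each hump is negligible in (4.1), but moves the minimizer far from $\gamma_0$ at one sample size.

Take admissible intervals $K_0,K_1,K$, each in the interior of the next. If [B3] holds, choose $K_0$ so large that $J'$ has no version of bounded variation on its interior. The functions $N$ and $w$ refer to $K$. Fix $H\ge1$ and put $\theta^*:=1+2H\delta$.

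**Step 1: a perturbation.** We claim that for every $\Gamma>0$ and all large $k$, there is a Lipschitz function $\phi_k$ with the following properties. It is supported within distance $4H\delta$ of $K_0$, it satisfies $\|\phi_k\|_\infty\le1/H$ and $\delta\|\phi_k'\|_\infty\le1/4$, and
$$\delta\int(g_{\theta^*}-g_\theta)(s)\,d\phi_k(\rho s)\ge\Gamma w(\delta)\qquad\text{whenever }|\theta-1|,\ |\rho-1|\le H\delta.\tag{6.9}$$

Suppose first that [B3] holds. Then $w(\delta)\le C\delta^2$, and $J\psi$ has no version of bounded variation on the interior of $K_0$. So $\int J\psi\phi'$ is unbounded over the $C^1$ functions $\phi$ supported there with $\|\phi\|_\infty\le1/H$. For a fixed such $\phi$, (6.8) shows that the left side of (6.9) equals
$$\delta(\theta^*-\theta)\Big\{(1+\alpha)\int J\psi\phi'+o(1)\Big\}.$$
Since $\theta^*-\theta\ge\delta$, a suitable $\phi_k=\phi$ proves the claim.

Suppose now that [B3] fails. Let $\mu_0$ be the measure $-dJ$ on $K_0$, and let $N_0$ be the function $N$ for $K_0$. On $K\setminus K_0$ we have $J'\in L^2$, so (7.2) below gives $N(t)\le C\{N_0(t)+t\}$. Also $N_0(t)/t\to\infty$. Thus $w(\delta)\le C\delta N_0(\delta)$ for large $k$.

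Because $J$ is continuous, we can split $K_0$ into finitely many closed intervals $I_j$ with $\mu_0(I_j)\le\epsilon$. Let $x_j\in I_j$ maximize $\mu_0([x-\delta,x+\delta])$. Then
$$N_0(\delta)=\int\mu_0([x-\delta,x+\delta])\,\mu_0(dx)\le\epsilon\sum_j\mu_0([x_j-\delta,x_j+\delta]).\tag{6.10}$$
Put $l:=4H\delta$, and define $\phi_k$ by $\phi_k(0)=0$ and
$$\phi_k':=\frac1{4H}\sum_j\Big(\frac{\mathbb I_{[x_j-l,x_j+l]}}{2l}-\frac{\mathbb I_{I_j}}{|I_j|}\Big).$$
The primitive of the $j$th summand is bounded by one and vanishes at distance more than $l$ from $I_j$. For large $k$, at most two of these primitives are nonzero at any point. This gives the two norm bounds.

On $K_1$ we have
$$g_{\theta^*}-g_\theta\ge c\,\mu_0([s^{\theta^*},s^\theta])-C_H\delta,\qquad\int_{K_1}|g_{\theta^*}-g_\theta|\le C_H\delta.$$
Let $x\in K_0$ with $|x-x_j|\le\delta$. The set of $s$ with $s^{\theta^*}\le x\le s^\theta$ is an interval of length at least $cH\delta$, and $|\rho s-x_j|\le l$ on it. By Fubini's theorem and (6.10),
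$$\int(g_{\theta^*}-g_\theta)\,d\phi_k(\rho s)\ge\frac cH\sum_j\mu_0([x_j-\delta,x_j+\delta])-C_{H,\epsilon}\delta\ge\frac{cN_0(\delta)}{H\epsilon}-C_{H,\epsilon}\delta.$$
Since $\delta=o(N_0(\delta))$, a small $\epsilon$ proves (6.9).

**Step 2: its effect on the criterion.** Let the $S_i$ be order statistics from the cdf
$$P(s):=s+\vartheta\delta\phi_k(\rho s),\qquad|\rho-1|\le H\delta,\quad\tfrac12\le\vartheta\le\tfrac32.$$
For large $k$, its density lies in $[1/2,3/2]$.

The variables $P(S_i)$ are uniform order statistics, and $P(S_i)=S_i$ unless both lie in $K_1$. So the quantity $E_k(\theta^*)$ of Lemma 7.5 is the same for the two samples. Also $\Delta_k\le\|G_k-P\|_\infty+2\delta$, and $\mathbf E\|G_k-P\|_\infty^2\le C\delta^2$. Lemmas 7.4–7.6 and (6.6) give
$$\mathbf E\Big[R_k(\theta^*)+2\sup_{|\theta-1|\le2H\delta}\Big|\int(g_\theta-g_1)\,d(G_k-P)\Big|\Big]\le C_Hw(\delta),$$
where $C_H$ does not depend on $\Gamma$ or $\phi_k$.

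Choose $\Gamma:=2(HC_H+1)$. By (3.2), (6.9), $R_k\ge0$ and Markov's inequality, the event
$$\mathcal E_{n,H}:=\Big\{M_k(\theta^*)\le\inf_{|\theta-1|\le H\delta}M_k(\theta)-1/k\Big\}$$
has probability at least $1-1/H$.

**Step 3: one sample size.** Let $u_n$ be the $(1-k/n)$-quantile of $F_0$, and define
$$\overline F^{(n)}(x):=\overline F_0(x)+\frac kn\,\delta\,\phi_k\big((x/u_n)^{-1/\gamma_0}\big).$$
Let $p_u$ be the density of Lemma 7.3 for $F_0$. Since $p_{u_n}\to1$ uniformly on $K$, the function $F^{(n)}$ is a cdf for large $n$. It differs from $F_0$ only on $[b_1u_n,b_2u_n]$, for fixed $1<b_1<b_2$.

Generate both samples from the same uniform variables. Then $X_{n-k:n}$ is the same under $F^{(n)}$ and $F_0$ with probability tending to one. By Lemma 7.2, $\rho:=(X_{n-k:n}/u_n)^{-1/\gamma_0}$ satisfies $\sqrt k(\rho-1)\overset{\mathcal D}\to-W(1)$.

Given $X_{n-k:n}=u$ with $|\rho-1|\le H\delta$, the $S_i$ are order statistics from the density $P'+p_u-1$, where $\vartheta=k/\{n\overline F_0(u)\}\to1$. Moreover
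$$k\int(p_u-1)^2/P'\le2\lambda^2\|b'\|_2^2+o(1).$$
Step 2 and (7.1) give
$$\limsup_n\mathbf P_{F^{(n)}}(\mathcal E_{n,H}^c)\le\mathbf P(|W(1)|>H)+H^{-1/2}\exp(\lambda^2\|b'\|_2^2)=:\varepsilon_H,$$
and $\varepsilon_H\to0$ as $H\to\infty$.

**Step 4: gluing.** For $H=j=1,2,\dots$, choose $n_j$ successively so that
$$\mathbf P_{F^{(n_j)}}(\mathcal E_{n_j,j}^c)\le2\varepsilon_j,\qquad u_{n_{j+1}}>4b_2u_{n_j},\qquad n_j\overline F_0(u_{n_{j+1}})\le1/j.$$
The perturbations have disjoint supports, so $\overline F:=\overline F_0+\sum_j(\overline F^{(n_j)}-\overline F_0)$ defines a cdf $F$.

On the $j$th support, $|\overline F/\overline F_0-1|=O(j^{-1}k_{n_j}^{-1/2})$. There $|A|$ is of exact order $k_{n_j}^{-1/2}$, because $\lambda\ne0$. Hence $\overline F=\overline F_0\{1+o(A)\}$. The tail quantiles of $F$ and $F_0$ are equivalent, and $F$ satisfies (4.1) with the same $A$ and $\lambda$.

Finally, $F=F^{(n_j)}$ on $[u_{n_j}/2,u_{n_{j+1}}]$. With probability tending to one, this interval contains the $k+1$ largest of $n_j$ observations. So $\mathbf P_F(\mathcal E_{n_j,j})\to1$. By (3.1), $\mathbf P_F(|\widehat h_k|>j)\to1$ along $n=n_j$. Theorem 4.1 completes the proof. ∎

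**Conclusion.**

For weights that are regular at the endpoints, bounded variation of $J'$ is the exact condition under which a continuous weight gives asymptotic normality throughout the second-order model. Weights with jumps also keep the rate $\sqrt k$, and the weights in between keep it under a von Mises condition. Some endpoint condition is needed, but we do not claim that [B2] is the weakest possible. Unbounded weights, such as $-\log s$, are not covered.

## 7. Appendix A

**Lemma 7.1.** *Let $y$ be right-continuous and of bounded variation on $[0,1]$, with $y(0)=0$. Then $|\int q\,dy|\le\|q\|_V\|y\|_\infty$.*

*Suppose that such functions $y_n$ converge uniformly to a continuous $y_\infty$ with $y_\infty(1)=0$. If $q_n\to q$ in $L^1$, and $\|q_n\|_V$ and $\|q\|_V$ are bounded, then $\int q_n\,dy_n\to-\int y_\infty\,dq$.*

*Proof.* Write $q-q(1)$ as the difference of its two nonincreasing Jordan parts. Each is a mixture of indicators of intervals starting at $0$, which gives the inequality. By that inequality, replacing $y_n$ and $y_\infty$ by one nearby $C^1$ function vanishing at $0$ and $1$ causes a small error. For such a function the limit follows by integration by parts. ∎

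**Lemma 7.2.** *Under [C1], $\Delta_k\overset{\mathbf P}\to0$. Under [C2], $e_k\overset{\mathcal D}\to\xi$ in $D[0,1]$, and $\rho:=(X_{n-k:n}/u_n)^{-1/\gamma_0}$ satisfies $\sqrt k(\rho-1)\overset{\mathcal D}\to-V(1)$.*

*Proof.* We have $\widetilde G_n(\rho-)\le1\le\widetilde G_n(\rho)$, and $G_k(s)=\widetilde G_n(\rho s)$ for $s<1$. Under [C1] this gives $\rho\overset{\mathbf P}\to1$ and then $\Delta_k\overset{\mathbf P}\to0$.

Under [C2], the process $V_n(s):=\sqrt k\{\widetilde G_n(s)-s\}$ is asymptotically equicontinuous. Hence $\sqrt k(\rho-1)=-V_n(1)+o_{\mathbf P}(1)$, and $e_k(s)=V_n(s)-sV_n(1)+o_{\mathbf P}(1)$ uniformly. ∎

The reduction to exact Pareto data by contiguity in the next lemma is a standard device; see for instance Drees (2001).

**Lemma 7.3.** *Assume [C3]. Then (4.1) holds. Given $X_{n-k:n}=u$ with $u$ large, the $S_i$ are the order statistics of $k$ independent variables with a density $p_u$. As $u\to\infty$, $p_u\to1$ locally uniformly on $(0,1]$ and $(p_u-1)/A(u)\to b'$ in $L^2$. For events $\mathcal E_n$ determined by the $S_i$,*
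$$\mathbf P(\mathcal E_n)\le C_{\lambda,\tau}\,\mathbf P_0(\mathcal E_n)^{1/2}+o(1),$$
*where $\mathbf P_0$ refers to uniform order statistics.*

*Proof.* The definition of $A$ gives
$$\frac{\overline F(us^{-\gamma_0})}{\overline F(u)}=s\exp\Big\{\frac1{\gamma_0}\int_s^1A(ut^{-\gamma_0})\frac{dt}t\Big\}.$$
This implies (4.1). On $(0,1]$ it is the conditional cdf in question, and its derivative is
$$p_u(s)=\Big\{1-\frac{A(us^{-\gamma_0})}{\gamma_0}\Big\}\exp\Big\{\frac1{\gamma_0}\int_s^1A(ut^{-\gamma_0})\frac{dt}t\Big\}.$$
For large $u$, Potter's bound gives $|A(ut^{-\gamma_0})|\le\min\{\gamma_0/8,\,2|A(u)|t^{-1/8}\}$. Hence $|p_u-1|\le C|A(u)|s^{-1/4}$. Pointwise, $(p_u-1)/A(u)\to b'$, and dominated convergence gives the limit in $L^2$.

For densities $p,p_0$ and samples of size $k$, the Cauchy–Schwarz inequality gives
$$\mathbf P_p(\mathcal E)\le\mathbf P_{p_0}(\mathcal E)^{1/2}\exp\Big\{\frac k2\int\frac{(p-p_0)^2}{p_0}\Big\}.\tag{7.1}$$
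Apply this conditionally with $p_0=1$, and use $\sqrt kA(X_{n-k:n})\overset{\mathbf P}\to\lambda$. ∎

**Lemma 7.4.** *Let $q$ be absolutely continuous with $\|q\|_*^2:=\int_0^1s(1-s)q'^2<\infty$, and let $0\le t\le1/2$. Then*
$$\int_0^1\Big(\int_{1-t}^{1+t}|\partial_\theta q(s^\theta)|\,d\theta\Big)^2ds\le Ct^2\|q\|_*^2.$$
*If the $S_i$ are uniform order statistics, then*
$$\mathbf E\sup_{|\theta-1|\le t}\sum_{i=1}^k\{q(S_i^\theta)-q(s_i)\}^2\le C(1+kt^2)\|q\|_*^2.$$

*Proof.* We have
$$\int|\partial_\theta q(s^\theta)|^2ds=\theta^{-3}\int q'(u)^2u^{1+1/\theta}\log^2u\,du\le C\|q\|_*^2 .$$
The first inequality follows by Cauchy–Schwarz, and it reduces the second to the case $t=0$.

Theorem 5.1 of Bobkov and Ledoux (2019) bounds the expected squared quadratic Wasserstein distance between a law and its empirical measure. For a law with absolutely continuous quantile function $q$ and $I_i:=[(i-1)/k,i/k]$, it reads
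$$\mathbf E\sum_i\int_{I_i}\{q(S_i)-q(s)\}^2ds\le\frac2{k+1}\|q\|_*^2.$$
The bound extends to non-monotone $q$: apply it to a primitive of $|q'|+\epsilon$ and let $\epsilon\to0$. For $s\in I_i$, Cauchy–Schwarz gives
$$\{q(s)-q(s_i)\}^2\le\Big|\log\frac{s(1-s_i)}{s_i(1-s)}\Big|\int_{I_i}u(1-u)q'(u)^2\,du.$$
The average of the logarithmic factor over $I_i$ is bounded uniformly in $i$ and $k$. Summing over $i$ completes the proof. ∎

The next lemma covers two settings:

- **(I)** $K=[0,1]$ and $J$ has a jump;
- **(II)** [B2] holds and $K$ is admissible.

Let $J_K$ equal $J$ on $K$, $J(\kappa_0)$ to its left and $J(\kappa_1)$ to its right. Put $Q_K:=J_K^\beta$, $Q^*:=Q-Q_K$, $w(t):=tN(t)+t^2$, and
$$R_k^K(\theta):=\frac1k\sum_iS_i^\nu d\big(J_K(s_i),J_K(S_i^\theta)\big),\qquad E_k(\theta):=\frac1k\sum_i\{Q^*(S_i^\theta)-Q^*(s_i)\}^2.$$
The function $Q^*$ is nonincreasing and vanishes on $K$. In (I) it is zero, and in (II) $\|Q^*\|_*<\infty$.

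**Lemma 7.5.** *Let $\theta\in\Theta$.*

*(i) $N(Rt)\le5RN(t)$ for $R\ge1$. In (II), $N(t)\le Ct$ if [B3] holds, and $N(t)/t\to\infty$ as $t\downarrow0$ otherwise.*

*(ii) For each $\epsilon>0$,* $\ |R_k(\theta)-R_k^K(\theta)|\le\epsilon R_k^K(\theta)+C_\epsilon\{(\theta-1)^2+E_k(\theta)\}$.

*(iii) In (II), $R_k^K(\theta)\le Cw(\Delta_k+|\theta-1|)$. There are also $C_1$ and $\theta_1\in(0,\theta_0]$ such that $R_k(\theta)\ge c\,w(|\theta-1|)$ whenever $C_1\Delta_k\le|\theta-1|\le\theta_1$.*

*(iv) If $D$ is not empty, the $\Lambda_k$ are convex, and equi-Lipschitz in the supremum norm on bounded sets. Under [C2], uniformly for bounded $h$,*
$$R_k^K(1-\delta h)=(1+\alpha)\,\delta N(\delta)\{\Lambda_k(e_k-h\zeta)+o_{\mathbf P}(1)\}.$$

*Proof.* **(i)** The image of Lebesgue measure on $D$ under $T$ is $\mu:=-dJ_K$. With $\mu_j:=\mu([jt,(j+1)t))$,
$$\sum_j\mu_j^2\le N(t),\qquad N(Rt)\le\sum_{|i-j|\le\lceil R\rceil}\mu_i\mu_j\le5R\sum_j\mu_j^2.\tag{7.2}$$
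The quantity $t^{-1}\sum\mu_j^2$ is the squared $L^2$ norm of the histogram of $\mu$. It is bounded if $\mu$ has a density in $L^2$. Conversely, if it is bounded along a sequence $t\downarrow0$, weak compactness shows that $\mu$ has such a density. In (II), this is equivalent to [B3].

**(ii)** Note that $s^\nu(r_\theta^\beta-1)^2\le C(\theta-1)^2$. If $s_i$ and $S_i^\theta$ lie outside $K$ on the same side, the $i$th term of $R_k^K$ is zero, and (2.2) bounds the $i$th term of $R_k$ as required. Otherwise
$$|Q^*(s_i)|+|Q^*(S_i^\theta)|=|Q^*(S_i^\theta)-Q^*(s_i)|,$$
and we apply (2.3) to the pairs $(Q_K(s_i),Q_K(S_i^\theta))$ and $(Q(s_i),r_\theta^\beta(S_i)Q(S_i^\theta))$.

**Counting over level sets.** By (2.1),
$$R_k^K(\theta)=(1+\alpha)\iint_{D^2}v^{\alpha-1}\,\frac1k\sum_{i\in I(u,v)}S_i^\nu\;du\,dv,\tag{7.3}$$
where
$$I(u,v):=\begin{cases}\{i:J_K(s_i)<u,\ J_K(S_i^\theta)>v\},&u<v,\\ \{i:J_K(s_i)>u,\ J_K(S_i^\theta)<v\},&u>v.\end{cases}$$
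For all but countably many $v$, $J_K>v$ to the left of $T(v)$ and $J_K<v$ to its right. Both $s_i$ and $S_i^\theta$ are nondecreasing in $i$. So $I(u,v)$ is the intersection of an initial and a final segment of $\{1,\dots,k\}$.

Let $\iota_k\in[1/k,2\Delta_k]$ be the largest jump of $G_k$. After division by $k$, the two cut points are $T(u)$ and $G_k(T(v)^{1/\theta})$, up to $O(\iota_k)$. With $x_\theta(s):=G_k(s^{1/\theta})-s$, we obtain for almost every $(u,v)$
$$\frac{|I(u,v)|}k=\Big(\operatorname{sgn}(v-u)\,x_\theta(T(v))-|T(u)-T(v)|\Big)_++O(\iota_k).\tag{7.4}$$
If $i\in I(u,v)$, both $T(u)$ and $T(v)$ lie between $s_i$ and $S_i^\theta$. Hence
$$|T(u)-T(v)|\le\Delta_k+|\theta-1|,\qquad|S_i-T(v)|\le\Delta_k+|\theta-1|.\tag{7.5}$$

**(iii)** In (II), $v^{\alpha-1}$ is bounded above and below on $D$. The upper bound follows from (7.3)–(7.5) and $\|x_\theta\|_\infty\le\Delta_k+|\theta-1|$.

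For the lower bound put $t:=|\theta-1|$, and take $C_1$ large and $\theta_1$ small. On $K$, the difference $s^{1/\theta}-s$ has the sign of $\theta-1$ and modulus at least $3c_0t$, for some $c_0\in(0,1)$. The pairs with $\operatorname{sgn}(v-u)=\operatorname{sgn}(\theta-1)$ and $|T(u)-T(v)|\le c_0t$ have measure $N(c_0t)/2$. For them $|I(u,v)|/k\ge c_0t$, and $S_i\ge\kappa_0/2$ on $I(u,v)$. By (i), $R_k^K(\theta)\ge c\,tN(t)$.

Increments of $Q$ dominate those of $Q_K$. So (2.2) gives $R_k^K(\theta)\le C\{R_k(\theta)+t^2\}$. It remains to show that $R_k(\theta)\ge ct^2$.

Choose continuity points $0<x_1<x_2<1$ of $J$ at which $\zeta J$ takes different values. By (6.1) and Lemma 7.1,
$$\frac1k\sum_{x_1<S_i\le x_2}\{J_\theta(S_i)-J(s_i)\}=\Big[\Phi(x^\theta)-\Phi(x)\Big]_{x_1}^{x_2}+O(\Delta_k).$$
The right side has modulus at least $ct$. For the indices in the sum, $S_i^\nu d(J(s_i),J_\theta(S_i))\ge c\{J_\theta(S_i)-J(s_i)\}^2$. Cauchy–Schwarz gives $R_k(\theta)\ge ct^2$.

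**(iv)** For $R\ge1$,
$$\iint_{|T(u)-T(v)|\le R\delta}v^{\alpha-1}\,du\,dv\le CR\,N(\delta).\tag{7.6}$$
In (I) this holds because $N(\delta)\ge N(0)>0$, and in (II) it follows from (i). Only these pairs contribute to $\Lambda_k(x)$ when $\|x\|_\infty\le R$, which gives the Lipschitz property. Convexity is clear.

Under [C2], Lemma 7.2 gives $\iota_k=o_{\mathbf P}(\delta)$ and $\sqrt k\,x_{1-\delta h}=e_k-h\zeta+o_{\mathbf P}(1)$ uniformly. By (7.5), only pairs with $|T(u)-T(v)|=O_{\mathbf P}(\delta)$ contribute to (7.3), and $S_i^\nu=T(v)^\nu+o_{\mathbf P}(1)$ uniformly on $I(u,v)$. Insert (7.4) into (7.3) and bound the errors by (7.6). ∎

**Lemma 7.6.** *In setting (II), let the $S_i$ be order statistics from a cdf $P$ on $[0,1]$ with density at most $2$. For $0<t\le\theta_0$,*
$$\mathbf E\sup_{|\theta-1|\le t}\Big|\int(g_\theta-g_1)\,d(G_k-P)\Big|\le C\delta\sqrt{w(t)}.$$

*Proof.* With $\mu=-dJ_K$, the variation $\mathcal V(s)$ of $\theta\mapsto g_\theta(s)$ on $[1-t,1+t]$ satisfies
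$$\mathcal V(s)\le C\big\{t+\mu([s-t,s+t])+Q^*(s^{1+t})-Q^*(s^{1-t})\big\}.$$
We have $\int\mu([s-t,s+t])^2ds\le2tN(2t)$. Lemmas 7.4 and 7.5(i) then give $\|\mathcal V\|_2^2\le Cw(t)$.

By the Jordan decomposition, $g_\theta-g_{1-t}$ is the difference of two families $q_\theta$ that are nondecreasing in $\theta$ and lie between $0$ and $\mathcal V$. In the $L^2$ norm of any probability measure,
$$\|q_{\theta'}-q_\theta\|^2\le\|q_{\theta'}\|^2-\|q_\theta\|^2,\qquad\theta<\theta'.$$
So each family is covered by at most $1+\epsilon^{-2}$ balls of radius $\epsilon\|\mathcal V\|$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum of an empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. The entropy integral here is bounded by an absolute constant, and the lemma follows. ∎

**Proposition 7.1.** *Assume [B2] and [C3], and let $1<p<2$. Suppose that $J$ is continuous, is $C^1$ on $(0,1)$ outside finitely many points $t_j$, and satisfies $-J'(s)\sim c_j|s-t_j|^{(p-3)/2}$ as $s\to t_j$, with $c_j>0$. Then*
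$$\sqrt k(\widehat\gamma-\gamma_0)\overset{\mathcal D}\to\gamma_0\operatorname*{argmin}_h\sum_j\pi_j|Z_j-h|^p,$$
*where $Z_j:=\xi(t_j)/\zeta(t_j)$ and $\pi_j:=c_j^2t_j^\nu J^{\alpha-1}(t_j)\zeta^p(t_j)$. For every $p$, there is such a weight whose limit, for $\lambda=0$, is not normal.*

*Proof.* Assumption [B3] fails, and
$$N(\delta)\Lambda_k(x)=\iint_{K^2}t^\nu J^{\alpha-1}(t)\big(\operatorname{sgn}(s-t)\,x(t)-|s-t|/\delta\big)_+J'(s)J'(t)\,ds\,dt.$$
Away from the $t_j$, the contribution is $O(\delta)$. Near $t_j$, rescale both variables by $\delta$. The function $|st|^{(p-3)/2}$ is integrable on every strip $|s-t|\le R$. By dominated convergence, for continuous $x$,
$$\delta^{1-p}N(\delta)\Lambda_k(x)\to C_p\sum_jc_j^2t_j^\nu J^{\alpha-1}(t_j)|x(t_j)|^p,\qquad C_p>0 .$$
In the same way, $\delta^{1-p}N(\delta)$ has a positive finite limit. Theorem 4.4(iii) and strict convexity give the limit law.

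The points $t_j$ and the ratios of the $\pi_j$ can be chosen freely, since each $c_j$ depends on $J$ only in an arbitrarily small neighbourhood of $t_j$. Suppose that all these choices gave normal limits. We use the fact that normal laws, including degenerate ones, are closed under scaling and weak limits.

Take $t_1=1/2$ and $(\pi_1,\pi_2,\pi_3)\propto(1,\epsilon,\epsilon)$. Let $t_2\to0$ and $t_3\to1$ with $\operatorname{Var}Z_2=\operatorname{Var}Z_3=\sigma^2\to\infty$. Then $(Z_1,Z_2,Z_3)/\sigma$ tends in law to $(0,Y_2,Y_3)$, with $Y_2,Y_3$ independent standard normal variables.

Write $\langle x\rangle:=\operatorname{sgn}(x)|x|^{p-1}$. The solution $h_\epsilon$ of
$$\langle h\rangle=\epsilon\{\langle Y_2-h\rangle+\langle Y_3-h\rangle\}$$
would thus be normal. So would $Y:=\lim_{\epsilon\to0}\epsilon^{-1/(p-1)}h_\epsilon$, which satisfies $\langle Y\rangle=\langle Y_2\rangle+\langle Y_3\rangle$. This sum has a continuous density that is positive at zero. Hence $\mathbf P(|Y|\le x)$ is of exact order $x^{p-1}$ as $x\downarrow0$, which no normal law allows. ∎

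**Proposition 7.2.** *Given $\alpha,\gamma_0$ and $k_n$, there is a weight $J\in C^\infty(0,1)$ satisfying [B1] such that, under [C3], $\sqrt k|\widehat\gamma-\gamma_0|\overset{\mathbf P}\to\infty$ along a subsequence.*

*Proof.* By Lemma 7.3, we may study $M_k$ for exact Pareto data. The criterion is homogeneous in $J$, so we use weights with values in $[1,2]$ and normalize at the end. On this class, $M_k$ is Lipschitz in $J$ for the supremum norm, uniformly on $\Theta$. Put
$$\mathcal G_{k,j}:=k\Big\{\inf_{|\theta-1|\le j\delta}M_k(\theta)-\inf_\Theta M_k\Big\}.$$

Start from $J^{(0)}=1$. Given a smooth $J^{(j-1)}$, choose $t_j<1/j$ with $\mathbf P(|\xi(t_j)|\le j\zeta(t_j))<1/j$. Add $\epsilon_j\mathbb I_{(0,t_j)}$ to the weight, where $0<\epsilon_j\le2^{-j}$. By (6.5) with a single jump, $\liminf_n\mathbf P(\mathcal G_{k,j}>R)>1-1/j$ for every $R$.

Fix a large $n=n_j$. Replace the indicator by a smooth nonincreasing function that agrees with it outside a short interval around $t_j$. As the interval shrinks, the integral in $M_k$ converges uniformly on $\Theta$. With probability tending to one, the interval contains at most one $s_i$ and, for every $\theta\in\Theta$, at most one $S_i^\theta$. Then $M_k$ changes by at most $C/k$, with $C$ depending only on $\alpha$ and $\gamma_0$. Taking $R=2C+2$, we obtain a smooth $J^{(j)}$ with $\mathbf P(\mathcal G_{k,j}>2)>1-2/j$ at $n=n_j$.

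Choose all later $\epsilon_i$ so small that together they change this $\mathcal G_{k,j}$ by less than one. The limit weight is smooth on $(0,1)$, because $t_j\to0$. For it, $\mathbf P(\mathcal G_{k,j}>1)\to1$ along $n_j$. By (3.1), $\mathbf P(|\widehat h_k|>j)\to1$, and Theorem 4.1 concludes the proof. ∎
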